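\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\sU}{\mathsf{U}}
\newcommand{\Uad}{\mathsf{U}_{\rm ad}}
\newcommand{\sV}{\mathsf{V}_0}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Mlo}{\underline{M}}
\newcommand{\Mup}{\overline{M}}
\newcommand{\Jlo}{\underline{J}}
\newcommand{\Jup}{\overline{J}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\dvg}{div}

\title{A short proof of two-sided error estimates for\\
elliptic optimal control problems with energy-norm cost}
\author{Claude}
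\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short and self-contained proof is given for Mali's sharp
two-sided error estimates in optimal control. The state equation is linear,
symmetric, and elliptic, the admissible controls form a closed convex set, and
the quadratic cost functional measures the state in the energy norm. The
estimates are read off from three identities, obtained by completing a square in
the auxiliary state, in the flux, and in the control. Only the Riesz theorem and
the nearest point theorem in Hilbert spaces are quoted. The proof also shows
that, with the residual measured in the dual norm, the estimates are sharp for
each fixed value of their weight parameter.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main theorem of Mali
\cite[Th.~3.5]{Mali}.\footnote{All references to \cite{Mali}, and all comparisons
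with it, concern the arXiv version.} The theorem deals with a linear-quadratic
elliptic control problem whose cost $J$ measures the state in the energy norm. It
encloses the error of an admissible control between two functionals that contain
neither the optimal control $u$ nor any exact state, and it asserts that both
bounds are sharp. The control constraint is an arbitrary non-empty closed convex
set.

Estimates of this kind combine Mikhlin's energy identity \cite{Mikhlin} with
Repin's error majorant \cite{Repin2000,Repin2008}. Unconstrained controls were
treated in \cite{GHR} and box constraints in \cite{Repin2008}. For an
$L^2$-cost with box constraints, Wolfmayr \cite{Wolfmayr} derived related bounds
by means of adjoint states and variational inequalities. For general convex
problems, error identities follow once strong duality is available (see, e.g.,
\cite{BK,Gazca}). In the present problem, the absence of a duality gap is part of
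what has to be proved.

The only earlier proof of the theorem known to us is the one in \cite{Mali}. It
is simplified here at three points.
\begin{enumerate}
\item In \cite{Mali}, the majorant theorem is quoted from the literature, and
sharpness is obtained as a weight $\beta$ tends to zero. Here, one identity,
\eqref{eq:sq2}, gives the bound and exhibits an optimal flux for every $\beta$.
\item In \cite{Mali}, the lower bound of the cost is minimized through a
variational inequality and the variational characterization of projections. The
derivative of $J$ and the error identity are two further computations. Here, one
identity, \eqref{eq:sq3}, gives the minimizer, the derivative at $u$, and the
error identity.
\item In \cite{Mali}, sharpness of the lower bound of $J(u)$ rests on the
projection form of the optimality conditions, or on a saddle point theorem. Here,
it is the single line \eqref{eq:nogap}, which uses neither.
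\end{enumerate}
The functionals and the error quantity are those of \cite{Mali}, where it is also
noted that the lower bound is quadratic in the control. Identity \eqref{eq:sq1}
is Mikhlin's. The method used for \eqref{eq:sq2}, expanding two residuals so that
their cross terms cancel, is that of Anjam and Pauly \cite[Th.~2.3]{AP} for
reaction--diffusion problems, in the tradition of Prager and Synge \cite{PS}.

Section \ref{se:problem} describes the problem. Section \ref{se:est} contains the
whole proof and ends with the main result, Theorem \ref{th:main}. The cost
estimates and the error identity of \cite[Ths.~3.3 and 3.4]{Mali} are proved on
the way. In Section \ref{se:ex}, the dual norm of the residual is replaced by
integrals for distributed and boundary controls.

\section{Elliptic optimal control problem}
\label{se:problem}

\subsection{Definitions}

All spaces are real. Two facts about a Hilbert space are used
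\cite[Ths.~5.5 and 5.2]{Brezis}. Every bounded linear functional is the inner
product with a unique element, which has the same norm (Riesz). Every point has a
unique nearest point in a non-empty closed convex set; in particular, a subspace
with trivial orthogonal complement is dense.

Let $\sW$, $\sH$, $\sU$ be Hilbert spaces, $\sV\subset\sW$ a linear subspace, and
$\Lambda:\sV\to\sH$ a linear operator. Assume that $\sV$ is complete in the graph
norm of $\Lambda$ and that
\begin{equation}\label{eq:Fri}
\|z\|_{\sW}\le c\,\|\Lambda z\|_{\sH},\qquad\forall z\in\sV .
\end{equation}
Let $\cA:\sH\to\sH$ and $\cN:\sU\to\sU$ be bounded, symmetric, and uniformly
positive definite linear operators. Write
\[
a(q,z):=(\cA\Lambda q,\Lambda z)_{\sH},\quad
(\tau,\eta)_{\cA^{-1}}:=(\cA^{-1}\tau,\eta)_{\sH},\quad
(v,h)_{\cN}:=(\cN v,h)_{\sU}.
\]
These inner products make $\sV$, $\sH$, and $\sU$ Hilbert spaces, with norms
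$\en{\cdot}$, $\|\cdot\|_{\cA^{-1}}$, and $\|\cdot\|_{\cN}$. The norm of $\sV^*$
dual to the energy norm $\en{\cdot}$ is $\|\cdot\|_*$, and the pairing is
$\langle\cdot,\cdot\rangle$. Define $\Lambda^*:\sH\to\sV^*$ by
$\langle\Lambda^*\tau,z\rangle:=(\tau,\Lambda z)_{\sH}$, and the space of fluxes
by
\[
\sQ:=\{\tau\in\sH \mid \Lambda^*\tau=(f,\cdot)_{\sW}\text{ for some }f\in\sW\}.
\]
The operator $L:=\Lambda^*\cA\Lambda$ sends $z$ to $a(z,\cdot)$, so it is the
Riesz isometry of $\sV$ onto $\sV^*$. Thus, the inner product of $Lz$ and $r$ in
$\sV^*$ is $\langle r,z\rangle$.

\subsection{Optimal control problem}

The data are $\ell\in\sV^*$, a bounded linear operator $\cB:\sU\to\sV^*$, targets
$y^d\in\sV$ and $u^d\in\sU$, and a non-empty closed convex set $\Uad\subset\sU$.
The state $y(v)\in\sV$ of a control $v\in\sU$ is defined by
\begin{equation}\label{eq:state}
a(y(v),z)=\langle\ell+\cB v,z\rangle,\qquad\forall z\in\sV ,
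\end{equation}
i.e., $Ly(v)=\ell+\cB v$. The optimal control $u$ minimizes
\[
J(v):=\en{y(v)-y^d}^2+\|v-u^d\|_{\cN}^2
\]
over $\Uad$. The map $y$ is affine and continuous, so the pairs $(y(v),v)$ with
$v\in\Uad$ form a closed convex subset of $\sV\times\sU$. Since $J(v)$ is the
squared distance from such a pair to $(y^d,u^d)$, the optimal control exists and
is unique.

For $q\in\sV$, let $w(q)\in\sU$ be given by the Riesz theorem through
\begin{equation}\label{eq:w}
(v,w(q))_{\cN}=(v,u^d)_{\cN}+\langle\cB v,y^d-q\rangle,\qquad\forall v\in\sU ,
\end{equation}
and let $\hat v(q)$ be the point of $\Uad$ nearest to $w(q)$ in the norm
$\|\cdot\|_{\cN}$. In the notation of \cite{Mali}, with $\sU^*$ identified with
$\sU$, this is
$\hat v(q)=\Pi^{\cN}_{\rm ad}\bigl(u^d+\cN^{-1}\cB^*(y^d-q)\bigr)$.

\section{Estimates}
\label{se:est}

\subsection{Estimates for the state equation}

For $v\in\sU$, $z,q\in\sV$, $\tau\in\sH$, and $\beta>0$, the energy, the
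minorant, and the majorant are\footnote{In \cite[(3.4)]{Mali}, the residual is
printed with $+\Lambda^*\tau$. This is a misprint: the infimum in
\eqref{eq:Minf} would then be $\en{y(v)+z}^2$. The sign used here is the one in
the Dirichlet example of that paper.}
\begin{align*}
E_v(z)&:=\en{z}^2-2\langle\ell+\cB v,z\rangle,\\
\Mlo^2(z,q,v)&:=E_v(z)-E_v(q),\\
\Mup^2(z,\tau,\beta,v)&:=(1+\beta)\|\tau-\cA\Lambda z\|_{\cA^{-1}}^2
+\tfrac{1+\beta}{\beta}\|\ell+\cB v-\Lambda^*\tau\|_*^2 .
\end{align*}

\begin{Proposition}\label{pr:state}
Let $e:=(y(v)-z)/(1+\beta)$ and $\eta:=\tau-\cA\Lambda(z+e)$. Then
\begin{align}
\Mlo^2(z,q,v)&=\en{y(v)-z}^2-\en{y(v)-q}^2,\label{eq:sq1}\\
\Mup^2(z,\tau,\beta,v)&=\en{y(v)-z}^2+(1+\beta)\|\eta\|_{\cA^{-1}}^2
+\tfrac{1+\beta}{\beta}\|\Lambda^*\eta\|_*^2,\label{eq:sq2}
\end{align}
and, for each $\beta>0$,
\begin{equation}\label{eq:Minf}
\inf_{\tau\in\sQ}\Mup^2(z,\tau,\beta,v)=\en{y(v)-z}^2 .
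\end{equation}
\end{Proposition}

\begin{proof}
By \eqref{eq:state}, $E_v(z)=\en{y(v)-z}^2-\en{y(v)}^2$, which gives
\eqref{eq:sq1}.

Since $y(v)-(z+e)=\beta e$, the two squared norms in $\Mup^2$ are
\begin{align*}
\|\cA\Lambda e+\eta\|_{\cA^{-1}}^2
&=\en{e}^2+2(\eta,\Lambda e)_{\sH}+\|\eta\|_{\cA^{-1}}^2,\\
\|\beta Le-\Lambda^*\eta\|_*^2
&=\beta^2\en{e}^2-2\beta(\eta,\Lambda e)_{\sH}+\|\Lambda^*\eta\|_*^2 .
\end{align*}
In the weighted sum the cross terms cancel, and the first terms add up to
$(1+\beta)^2\en{e}^2=\en{y(v)-z}^2$. This is \eqref{eq:sq2}.

For $f\in\sW$, the functional $(f,\cdot)_{\sW}$ lies in $\sV^*$ by
\eqref{eq:Fri}, so it equals $Lp_f$ for some $p_f\in\sV$, and
$\cA\Lambda p_f\in\sQ$. The elements $p_f$ form a dense subspace of $\sV$,
because any $g\in\sV$ that is $a$-orthogonal to all of them satisfies
$\|g\|_{\sW}^2=a(p_g,g)=0$. For $\tau=\cA\Lambda p_f$, both
$\|\eta\|_{\cA^{-1}}$ and $\|\Lambda^*\eta\|_*$ equal $\en{p_f-(z+e)}$, which can
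be made arbitrarily small. Hence \eqref{eq:sq2} implies \eqref{eq:Minf}.
\end{proof}

\subsection{Estimates for the cost functional}

The bounds for the cost are
\begin{align*}
\Jlo(v,q)&:=\Mlo^2(y^d,q,v)+\|v-u^d\|_{\cN}^2,\\
\Jup(v,\tau,\beta)&:=\Mup^2(y^d,\tau,\beta,v)+\|v-u^d\|_{\cN}^2 .
\end{align*}
Proposition \ref{pr:state} with $z=y^d$ shows that
\begin{equation}\label{eq:Jv}
\max_{q\in\sV}\Jlo(v,q)=J(v)=\inf_{\tau\in\sQ}\Jup(v,\tau,\beta),
\qquad\forall v\in\sU,\ \beta>0 .
\end{equation}
The third square is completed in the control. It says that moving the target from
$(y^d,u^d)$ to $(q,w(q))$ changes the cost only by a constant.

\begin{Proposition}\label{pr:shift}
For each $q\in\sV$, there is a number $k(q)$ such that
\begin{equation}\label{eq:sq3}
\Jlo(v,q)=J(v)-\en{y(v)-q}^2=\|v-w(q)\|_{\cN}^2+k(q),\qquad\forall v\in\sU .
\end{equation}
\end{Proposition}

\begin{proof}
The first equality is \eqref{eq:sq1}. By \eqref{eq:w}, the terms in the
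definition of $\Jlo(v,q)$ that depend on $v$ are
\[
\|v\|_{\cN}^2-2(v,u^d)_{\cN}-2\langle\cB v,y^d-q\rangle
=\|v-w(q)\|_{\cN}^2-\|w(q)\|_{\cN}^2 .\qedhere
\]
\end{proof}

\subsection{Estimates for the error quantity}

The error of $v\in\Uad$ is measured by
\[
\err^2(v):=\en{y(v)-y(u)}^2+\|v-u\|_{\cN}^2+\langle J'(u),v-u\rangle_{\sU},
\]
where $\langle J'(u),h\rangle_{\sU}:=\lim_{t\to0_+}(J(u+th)-J(u))/t$.

\begin{Theorem}\label{th:main}
Under the assumptions of Section \ref{se:problem}, let $v\in\Uad$ and $\beta>0$.
Then $\err^2(v)=J(v)-J(u)$, and
\begin{equation}\label{eq:main}
\begin{split}
\err^2(v)
&=\sup_{q\in\sV,\ v_2\in\Uad,\ \tau\in\sQ}
\bigl(\Jlo(v,q)-\Jup(v_2,\tau,\beta)\bigr)\\
&=\inf_{\tau\in\sQ,\ q\in\sV}
\bigl(\Jup(v,\tau,\beta)-\Jlo(\hat v(q),q)\bigr).
\end{split}
\end{equation}
In particular, \eqref{eq:main} holds with the supremum and the infimum taken over
$\beta>0$ as well, which is \cite[Th.~3.5]{Mali}.
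\end{Theorem}

\begin{proof}
Put $q=y(u)$ in \eqref{eq:sq3}, and subtract the value at $u$ from the value at
$u+h$, where $h\in\sU$:
\[
J(u+h)-J(u)=\en{y(u+h)-y(u)}^2+\|h\|_{\cN}^2+2\bigl(u-w(y(u)),h\bigr)_{\cN}.
\]
Since $y$ is affine, the first two terms on the right are homogeneous of degree
two in $h$. Hence the last term is $\langle J'(u),h\rangle_{\sU}$. For $h=v-u$ it
is non-negative, since $u+th\in\Uad$ and thus $J(u+th)\ge J(u)$ for $0<t\le1$.
Therefore,
\begin{equation}\label{eq:growth}
J(v)-J(u)=\err^2(v)\ge\en{y(v)-y(u)}^2,\qquad\forall v\in\Uad .
\end{equation}

For any $q\in\sV$, the point $\hat v(q)$ is at least as close to $w(q)$ as $u$
is, so \eqref{eq:sq3} gives
\begin{equation}\label{eq:lower}
\Jlo(\hat v(q),q)\le\Jlo(u,q)\le J(u).
\end{equation}
On the other hand, by \eqref{eq:sq3} and \eqref{eq:growth}, every $v_2\in\Uad$
satisfies
\begin{equation}\label{eq:nogap}
\Jlo(v_2,y(u))=J(v_2)-\en{y(v_2)-y(u)}^2\ge J(u).
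\end{equation}
The choice $v_2=\hat v(y(u))$ shows that equality holds in \eqref{eq:lower} for
$q=y(u)$. Together with \eqref{eq:Jv}, this yields
\begin{equation}\label{eq:Ju}
\max_{q\in\sV}\Jlo(\hat v(q),q)=J(u)
=\inf_{v_2\in\Uad,\ \tau\in\sQ}\Jup(v_2,\tau,\beta).
\end{equation}
In each difference in \eqref{eq:main}, the two terms are optimized over separate
variables. By \eqref{eq:Jv} and \eqref{eq:Ju}, the supremum and the infimum both
equal $J(v)-J(u)$.
\end{proof}

\begin{Remark}
The optimality relations used in \cite{Mali} are now consequences. By
\eqref{eq:lower} and \eqref{eq:nogap}, the pair $(u,y(u))$ is a saddle point of
$\Jlo$ on $\Uad\times\sV$. In particular, $u$ minimizes $\Jlo(\cdot,y(u))$ over
$\Uad$, and \eqref{eq:sq3} turns this into the projection condition
$u=\hat v(y(u))$.
\end{Remark}

\begin{Remark}
At the exact flux the residual vanishes, so
\begin{equation}\label{eq:exact}
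\Jup(v,\cA\Lambda y(v),\beta)=J(v)+\beta\en{y(v)-y^d}^2 .
\end{equation}
Letting $\beta\to0$ gives the limiting case of equality described in \cite{Mali}.
This flux belongs to $\sQ$ only if $\ell+\cB v$ is represented by an element of
$\sW$. The density argument in Proposition \ref{pr:state} covers all data in
$\sV^*$.
\end{Remark}

\section{Examples}
\label{se:ex}

This section is not needed for Theorem \ref{th:main}. In computations, the dual
norm in $\Mup^2$ is replaced by a bound
$\rho(v,\tau)\ge\|\ell+\cB v-\Lambda^*\tau\|_*$, valid for $\tau$ in some set
$\sQ'\subset\sH$. Suppose that
\begin{equation}\label{eq:rho}
\cA\Lambda y(v)\in\sQ'\quad\text{and}\quad\rho(v,\cA\Lambda y(v))=0,
\qquad\forall v\in\Uad .
\end{equation}
The modified $\Jup$ is at least $J(v)$ by \eqref{eq:sq2}, and it still satisfies
\eqref{eq:exact}. Its infimum over $\tau\in\sQ'$ and $\beta>0$ is therefore
$J(v)$. Thus \eqref{eq:main} remains true with $\rho$ and $\sQ'$, provided that
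$\beta$ is included among the free variables. Sharpness for a fixed $\beta$ is
not claimed in this case.

Below, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain,
$\sW=L^2(\Omega)$, $\sH=L^2(\Omega,\mathbb R^d)$, $\Lambda=\nabla$,
$\cA=\mathrm{Id}$, $\cN=\alpha\,\mathrm{Id}$ with $\alpha>0$, and
$f\in L^2(\Omega)$. The constant $c$ is that of \eqref{eq:Fri}.

\subsection{Dirichlet problem, distributed control}

Take $\sV=H^1_0(\Omega)$, $\sU=L^2(\Omega)$, and
$\langle\ell+\cB v,z\rangle=(f+v,z)_{L^2(\Omega)}$. Then
$w(q)=u^d+\alpha^{-1}(y^d-q)$. Integration by parts and \eqref{eq:Fri} show that
\[
\rho(v,\tau):=c\,\|\dvg\tau+f+v\|_{L^2(\Omega)}
\]
bounds the residual on $\sQ'=\sQ=H(\dvg,\Omega)$. Condition \eqref{eq:rho} is the
state equation.

\subsection{Neumann problem, boundary control}

Split $\partial\Omega$ into $\Gamma_D$ and $\Gamma_N$, with $\Gamma_D$ of positive
measure. Take $\sV=\{z\in H^1(\Omega)\mid z|_{\Gamma_D}=0\}$,
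$\sU=L^2(\Gamma_N)$, $g\in L^2(\Gamma_N)$, and
\[
\langle\ell+\cB v,z\rangle=(f,z)_{L^2(\Omega)}+(g+v,z)_{L^2(\Gamma_N)} .
\]
Then $w(q)=u^d+\alpha^{-1}(y^d-q)|_{\Gamma_N}$. Let $\sQ'$ consist of the fields
$\tau\in H(\dvg,\Omega)$ with a normal trace $\tau\cdot n\in L^2(\Gamma_N)$, in
the sense that
\[
(\tau,\nabla z)_{\sH}+(\dvg\tau,z)_{L^2(\Omega)}=(\tau\cdot n,z)_{L^2(\Gamma_N)},
\qquad\forall z\in\sV .
\]
If $c_N$ is a constant such that $\|z\|_{L^2(\Gamma_N)}\le c_N\en{z}$ on $\sV$,
then
\[
\rho(v,\tau):=c\,\|\dvg\tau+f\|_{L^2(\Omega)}
+c_N\|g+v-\tau\cdot n\|_{L^2(\Gamma_N)}
\]
bounds the residual on $\sQ'$. Again, \eqref{eq:rho} is the state equation.

\begin{thebibliography}{99}

\bibitem{AP}
I.~Anjam and D.~Pauly.
\newblock An elementary method of deriving a posteriori error equalities and
estimates for linear partial differential equations.
\newblock arXiv:1612.01411, 2016.

\bibitem{BK}
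S.~Bartels and A.~Kaltenbach.
\newblock Exact a posteriori error control for variational problems via convex
duality and explicit flux reconstruction.
\newblock arXiv:2402.06429, 2024.

\bibitem{Brezis}
H.~Brezis.
\newblock {\em Functional analysis, Sobolev spaces and partial differential
equations}.
\newblock Springer, New York, 2011.

\bibitem{GHR}
A.~Gaevskaya, R.~H.~W. Hoppe, and S.~Repin.
\newblock Functional approach to a posteriori error estimation for elliptic
optimal control problems with distributed control.
\newblock {\em J. Math. Sci.}, 144(6):4535--4547, 2007.

\bibitem{Gazca}
P.~A. Gazca-Orozco.
\newblock Bregman divergences and error control via convex duality.
\newblock arXiv:2606.05088, 2026.

\bibitem{Mali}
O.~Mali.
\newblock Error estimates for a certain class of elliptic optimal control
problems.
\newblock arXiv:1410.8348, 2014.
\newblock Journal version: Error estimates for a class of elliptic optimal
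control problems, {\em Numer. Funct. Anal. Optim.}, 38(1):58--79, 2017.

\bibitem{Mikhlin}
S.~G. Mikhlin.
\newblock {\em Variational methods in mathematical physics}.
\newblock Macmillan, New York, 1964.

\bibitem{PS}
W.~Prager and J.~L. Synge.
\newblock Approximations in elasticity based on the concept of function space.
\newblock {\em Quart. Appl. Math.}, 5:241--269, 1947.

\bibitem{Repin2000}
S.~Repin.
\newblock A posteriori error estimation for variational problems with uniformly
convex functionals.
\newblock {\em Math. Comp.}, 69(230):481--500, 2000.

\bibitem{Repin2008}
S.~Repin.
\newblock {\em A posteriori estimates for partial differential equations}.
\newblock Walter de Gruyter, Berlin, 2008.

\bibitem{Wolfmayr}
M.~Wolfmayr.
\newblock A note on functional a posteriori estimates for elliptic optimal
control problems.
\newblock arXiv:1506.00306, 2015.

\end{thebibliography}

\end{document}
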